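# Admissible Randomized Response Procedures When the Number of Responses Is Limited

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under a bound $\gamma$ on parity, or equivalently under local differential privacy, a randomized response (RR) procedure is known to be admissible in Blackwell's sense exactly when each row of its transition probability matrix takes two values with ratio $\gamma$. That result allows competing procedures to use additional response categories. We ask what is admissible when they may not, as in surveys whose responses must be the original categories. We prove that no small change of its probabilities improves a procedure if and only if the sets of category pairs at which its responses attain the bound $\gamma$ are mutually incomparable. We settle global admissibility for at most three categories, for at most three responses, and for square matrices with a suitably dominant diagonal. The general square case is very different. For every rational $\gamma>1$, we convert any system of rational quadratic equations on a cube, in polynomial time, into a nonsingular rational square procedure whose square improvements at level $\gamma$ correspond one-to-one, up to relabeling, to the solutions. Hence deciding inadmissibility among square procedures is complete for the existential theory of the reals, and in particular NP-hard. Also, a rational procedure can have exactly one such improvement, whose probabilities generate any prescribed real algebraic number field.

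**Key words and Phrases:** Admissibility; existential theory of the reals; local differential privacy; nonnegative matrix factorization; parity; sufficiency of experiments.

## 1. Introduction

Randomized response (RR), introduced by Warner (1965), protects privacy by letting each respondent report a randomly perturbed value. A survey designer must choose both the possible responses and the perturbation probabilities. The first choice is often not free. A questionnaire may have a fixed list of answers, or a device may transmit only a few bits. A perturbed data file may have to retain the categories of the original file, as in the post-randomization method of Gouweleeuw et al. (1998). The main objective of this paper is to find out which privacy preserving procedures are admissible under such a limit.

To describe the setting, consider a survey variable $X$ with categories $1,\ldots,k$, where $k\ge 2$, and unknown distribution $\pi$. An RR procedure with $m$ responses is an $m\times k$ transition probability matrix (TPM) $P=((p_{ij}))$. Here $p_{ij}$ is the probability of response $i$ when $X=j$, so each column adds to 1. The response distribution is $\lambda=P\pi$, and when $P$ is square and nonsingular, $\pi$ is commonly estimated by $\hat\pi=P^{-1}\hat\lambda$. We denote the $i$th row of $P$ by $\vec p_i$.

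**Definition 1.1.** *(Nayak et al., 2015) The parity of a nonzero row $\vec p_i$ is $\eta_i(P)=\max_j p_{ij}/\min_j p_{ij}$, and the parity of $P$ is $\eta(P)=\max_i\eta_i(P)$.*

Extending the work of Evfimievski et al. (2003), Chai and Nayak (2017) showed that limiting the prior-to-posterior change for every intruder and every property amounts to requiring $\eta(P)\le\gamma$ for some $\gamma$. This bounds all Bayes factors by $\gamma$, and it is the same as $\epsilon$-local differential privacy with $\epsilon=\log\gamma$. Fix $\gamma>1$. Let $\mathcal C_\gamma$ be the class of TPMs with $k$ columns, at least two rows, no zero or proportional rows, and parity at most $\gamma$. Merging proportional rows loses no information, so their exclusion is only a normalization.

**Definition 1.2.** *(Blackwell, 1953) A procedure $A$ is sufficient for $P$, written $A\succeq P$, if $P=CA$ for some TPM $C$. It is better than $P$, written $A\succ P$, if in addition $P$ is not sufficient for $A$. A member of a class of procedures is admissible within that class if no member is better.*

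**Theorem 1.1.** *(Chai and Nayak, 2017) A procedure $P\in\mathcal C_\gamma$ is admissible within $\mathcal C_\gamma$ if and only if it satisfies both of the following:*

C1: *$\eta_i(P)=\gamma$ for every $i$.*

C2: *Every row of $P$ has exactly two distinct values.*

The two conditions arise in different ways. Chai and Nayak repair a violation of C1 by moving probability between existing responses. They repair a violation of C2 by splitting a response in two, which is not possible when all permitted responses are in use. This raises the question that we study: *what replaces C2 when the number of responses cannot be increased?*

Two-valued, or staircase, procedures are also central to Kairouz et al. (2016) and Amorino and Gloter (2025), and Nam et al. (2026) use the Blackwell order to derive optimal privacy-utility trade-offs. The reduction to staircase procedures again relies on adding responses. For a fixed response set, Holohan et al. (2017) and Pensia et al. (2023) study extreme points, which are relevant to maximizing a convex utility. To our knowledge, admissibility under a limit on the number of responses has not been characterized.

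The question is also related to nonnegative matrix factorization, which can be viewed as fitting a cone between two given cones (see Cohen and Rothblum, 1993). Vavasis (2009) proved that it is NP-hard to decide whether a matrix has a nonnegative factorization with inner dimension equal to its rank. Chistikov et al. (2017) showed that smallest factorizations may require irrational numbers. Shitov (2016) and Dobbins et al. (2019) proved universality theorems, by which factorizations and nested polytopes can encode polynomial systems. Our main result is a theorem of this type, and the idea of such an encoding comes from those works. Their statements do not cover our problem, for three reasons. Our inner dimension must equal the rank. The factorization $P=IP$ is always present, and it must be the only one when the system has no solution. Finally, the outer cone is fixed by the privacy criterion.

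In Section 2, we formulate the problem and introduce a condition C3. In Section 3, we prove that C3 characterizes local admissibility for all $m$ and $k$. We also determine global admissibility when $\min\{m,k\}\le3$ and for square matrices with a dominant diagonal. Section 4 contains our main result, Theorem 4.1. It shows that for rational $\gamma$, the square procedures that are better than a given one can reproduce the solution set of any rational quadratic system on a cube. Section 5 gives some concluding remarks, and the longer proofs are in the Appendix.

## 2. Procedures with a Limited Number of Responses

For $m\ge2$, let $\mathcal C_{\gamma,m}$ consist of all members of $\mathcal C_\gamma$ with at most $m$ rows. The square case is $m=k$.

**Definition 2.1.** *An $m\times k$ procedure $P\in\mathcal C_{\gamma,m}$ is locally admissible if some neighborhood of $P$, in the space of $m\times k$ matrices, contains no member of $\mathcal C_{\gamma,m}$ that is better than $P$.*

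The privacy requirement says that every row lies in the cone
$$K=\{v\in\mathbb R^k: v_j\le\gamma v_l\ \text{ for all } j,l\}.$$
All entries of a nonzero $v\in K$ are positive. We define the set of *tight pairs* of such a vector as
$$T(v)=\{(j,l):v_j=\gamma v_l\}.$$
Thus, $T(\vec p_i)$ lists the pairs of categories for which response $i$ gives the largest permitted Bayes factor. It is empty if $\eta_i(P)<\gamma$. Otherwise, it consists of all $(j,l)$ such that $p_{ij}$ is a largest and $p_{il}$ is a smallest entry of the row. For a nonempty proper subset $S$ of $\{1,\ldots,k\}$, let $\psi_S$ be the vector with entries $\gamma$ on $S$ and 1 elsewhere. Together, C1 and C2 say that every row is a multiple of some $\psi_S$.

**Lemma 2.1.** *Let $v$ and $w$ be nonzero vectors in $K$.*

*(a) If $v$ is a combination, with positive coefficients, of vectors in $K$ that include $w$, then $T(v)\subseteq T(w)$.*

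*(b) If $T(v)\subseteq T(w)$, then $v-\delta w\in K$ for all small $\delta>0$.*

*(c) If $T(\psi_S)\subseteq T(w)$, then $w$ is a multiple of $\psi_S$. If $v$ is not a multiple of any $\psi_S$, then it is a sum of two nonproportional vectors in $K$. Thus, the $\psi_S$ span the extreme rays of $K$.*

*Proof.* The form $\gamma v_l-v_j$ is nonnegative on $K$. If it vanishes on a sum, it vanishes on each term, which gives (a). In (b), the inequalities that are tight at $v$ remain tight, and the others remain strict for small $\delta$. The first part of (c) holds because $T(\psi_S)=S\times S^c$. For the second part, some category $j$ belongs to no tight pair of $v$. With $e_j$ denoting the $j$th coordinate vector, the two vectors $(v\pm\delta e_j)/2$ then lie in $K$ for small $\delta$. □

When $P=CA$, we shall say that $\vec p_i$ *uses* $\vec a_u$ if $c_{iu}>0$.

**Lemma 2.2.** *Suppose $P,A\in\mathcal C_\gamma$ and $P=CA$ for a TPM $C$. If some row of $P$ uses two rows of $A$, then $A\succ P$. Otherwise, $C$ is a permutation matrix.*

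*Proof.* Let $\Phi(P)=\sum_i\|\vec p_i\|$, with the Euclidean norm. By the triangle inequality, multiplying on the left by a TPM cannot increase $\Phi$. If a row of $P$ uses two rows of $A$, then $\Phi(P)<\Phi(A)$, as those rows are not proportional. So $P$ is not sufficient for $A$.

Otherwise, each row of $C$ has one nonzero entry. No column has two, since $P$ has no proportional rows, and each column adds to 1. Hence $C$ is a permutation matrix. □

We first note that the limit matters only for procedures that reach it.

**Proposition 2.1.** *A procedure $P\in\mathcal C_\gamma$ with fewer than $m$ rows is admissible within $\mathcal C_{\gamma,m}$ if and only if it satisfies C1 and C2.*

*Proof.* The 'if' part follows from Theorem 1.1. If C1 or C2 fails, split one row by Lemma 2.1(c) and merge any proportional rows that result. The new procedure has at most $m$ rows and is better than $P$ by Lemma 2.2. □

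For procedures with exactly $m$ rows, we introduce the following condition.

C3: $T(\vec p_i)\not\subseteq T(\vec p_u)$ for all $i\ne u$.

In words, for any two responses, each one attains the Bayes factor bound at some pair of categories where the other does not. Clearly, C3 implies C1. By Lemma 2.1(c), C1 and C2 together imply C3. An analogous condition on supports is known to be necessary for uniqueness of a nonnegative factorization; see Huang et al. (2014).

## 3. Characterization Results

### 3.1. Local Admissibility

**Theorem 3.1.** *An $m\times k$ procedure $P\in\mathcal C_{\gamma,m}$ is locally admissible if and only if it satisfies C3. In particular, C3 is necessary for its admissibility within $\mathcal C_{\gamma,m}$.*

*Proof.* Suppose $T(\vec p_i)\subseteq T(\vec p_u)$ with $i\ne u$. We use the perturbation from Lemma 4.2 of Chai and Nayak (2017). Let $A$ agree with $P$, except that
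$$\vec a_i=\vec p_i-\delta\vec p_u,\qquad \vec a_u=(1+\delta)\vec p_u .$$
By Lemma 2.1(b), $A\in\mathcal C_{\gamma,m}$ for all small $\delta>0$. Changing response $u$ of $A$ into $i$ with probability $\delta/(1+\delta)$ gives $P$. So $A\succ P$ by Lemma 2.2.

Conversely, suppose C3 holds. If $A\in\mathcal C_{\gamma,m}$ is close enough to $P$, then $T(\vec a_u)\subseteq T(\vec p_u)$ for all $u$, because strict inequalities persist. If $P=CA$ and $c_{iu}>0$, Lemma 2.1(a) gives
$$T(\vec p_i)\subseteq T(\vec a_u)\subseteq T(\vec p_u),$$
and hence $i=u$. Thus, $C=I$ and $A=P$. □

### 3.2. Global Admissibility in Special Cases

Let $K_P$ denote the intersection of $K$ with the row space of $P$.

**Theorem 3.2.** *Suppose $\min\{m,k\}\le3$, and let $P\in\mathcal C_{\gamma,m}$ have $m$ rows and satisfy C3. Then $P$ is inadmissible within $\mathcal C_{\gamma,m}$ if and only if $K_P$ has exactly $m$ extreme rays and no row of $P$ lies on any of them.*

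*Proof.* If three rows were linearly dependent, one would be a positive combination of the other two, contrary to C3 and Lemma 2.1(a). So $P$ has rank $\min\{m,k\}$. Consequently, if $A\in\mathcal C_{\gamma,m}$ and $P=CA$, then $A$ has the same row space as $P$, and its rows lie in $K_P$.

Identifying proportional vectors, we view $K_P$ as a segment or a polygon. Its smallest face containing $v$ consists of all $w\in K_P$ with $T(w)\supseteq T(v)$. So C3 says that no row of $P$ lies in the smallest face containing another row. If $K_P$ is a segment, the rows of $P$ must be its two endpoints. Each of them uses only one row of $A$, and $P$ is admissible by Lemma 2.2.

Now suppose $K_P$ is a polygon with $N$ sides. Each row of $P$ is a vertex or lies in the interior of a side, which we then call marked. By C3, a marked side, including its endpoints, contains only one row of $P$. Each vertex that is a row of $P$ must also be a row of $A$. Let $s$ be the number of marked sides whose interior contains no row of $A$. Both endpoints of each of these $s$ sides must be rows of $A$. We consider three cases.

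(i) $0<s<N$. The $s$ sides have at least $s+1$ endpoints. So $A$ has at least $(m-s)+(s+1)$ rows, which is impossible.

(ii) $s=0$. We have already located $m$ rows of $A$, so it has no others. Then each row of $P$ uses only one row of $A$, and $C$ is a permutation matrix.

(iii) $s=N$. Every side is marked, so $m=N$ and no row of $P$ is a vertex.

This proves the 'only if' part. Conversely, suppose $m=N$ and no row is a vertex. Write each row as a sum of two vectors on the rays at the ends of its side, and add the pieces on each ray. This gives a procedure with $m$ rows, which is better than $P$ by Lemma 2.2. □

For $k=3$ and $m\ge3$, C3 implies $K_P=K$, which has six extreme rays. Together with the segment case, this gives the following.

**Corollary 3.1.** *If $m=2$, or if $k=3$ and $m\le5$, then a procedure in $\mathcal C_{\gamma,m}$ with $m$ rows is admissible within $\mathcal C_{\gamma,m}$ if and only if it satisfies C3.*

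In square designs, one often wishes to retain the true category with high probability. If this tendency is strong enough, C1 alone decides admissibility, for any $k$.

**Theorem 3.3.** *Let $P\in\mathcal C_{\gamma,k}$ be $k\times k$, let $\mu_i=\min_jp_{ij}$, and suppose*
$$p_{ii}-\mu_i>\sum_{j\ne i}(p_{ij}-\mu_i),\qquad i=1,\ldots,k. \tag{3.1}$$
*Then $P$ is admissible within $\mathcal C_{\gamma,k}$ if and only if it satisfies C1.*

*Proof.* Necessity follows from Theorem 3.1. Suppose C1 holds and $P=CA$ with $A\in\mathcal C_{\gamma,k}$. Fix $i$ and take $l$ with $p_{il}=\mu_i$. By (3.1) and C1, $(i,l)\in T(\vec p_i)$. So every row $v$ of $A$ used by $\vec p_i$ has a largest entry at $i$ and a smallest entry at $l$.

The linear form $v_i-v_l-\sum_{j\ne i}(v_j-v_l)$ is positive at $\vec p_i$, and hence at one of those rows. That row has its *unique* largest entry at $i$. As $i$ varies, we obtain $k$ distinct rows, which are therefore all the rows of $A$. Only one of them has a largest entry at $i$, so $\vec p_i$ uses only one row. By Lemma 2.2, $C$ is a permutation matrix. □

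**Remark 3.1.** Only finitely many nonsingular $k\times k$ procedures satisfy C1 and C2, because the sets $S$ determine the row multipliers. In contrast, Theorem 3.3 gives an admissible family with $k(k-2)$ free parameters. Start from the gamma-diagonal matrix of Agrawal et al. (2009), whose rows are proportional to $\psi_{\{1\}},\ldots,\psi_{\{k\}}$. Slightly increase $k-2$ off-diagonal entries in each row, and rescale the rows to restore the column sums. The rescaling factors exist and are close to 1 because the matrix is nonsingular.

**Remark 3.2.** The additional admissible procedures can be useful. For $k=3$ and $\gamma=3$,
$$P=\frac1{13}\begin{pmatrix}9&3&3\\2&6&4\\2&4&6\end{pmatrix}$$
is nonsingular and admissible within $\mathcal C_{3,3}$, although it violates C2. Under simple random sampling with replacement, the sample size times the variance of $\hat\pi_1$ is $(\pi_1+\frac12)(\frac53-\pi_1)$.

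Now consider a $3\times3$ procedure with rows $w_S\psi_S$. Equality of its column sums makes $w_{\{j\}}-w_{\{j\}^c}$ independent of $j$, so its three sets are the singletons or the pairs. The corresponding values are $(\pi_1+\frac12)(2-\pi_1)$ and $(\pi_1+2)(\frac32-\pi_1)$. Both are larger, for every $\pi$.

**Remark 3.3.** For every $k\ge4$ and $\gamma>1$, a locally admissible square procedure can be inadmissible. Let $A$ have rows
$$\psi_{\{2,3\}},\quad \psi_{\{1,3\}},\quad \psi_{\{1,2\}},\quad 2\psi_{\{4\}},\ \ldots,\ 2\psi_{\{k\}},$$
each divided by $2\gamma+2k-5$. Obtain $P$ by replacing each of the first three rows with the average of the other two. Every row of $P$ has parity $\gamma$ and a unique largest entry, which lies on the diagonal. So C3 holds, but $A\succ P$ by Lemma 2.2.

Here, (3.1) holds with equality for $i\le3$ and strictly for $i\ge4$. Thus, the strict inequality in Theorem 3.3 cannot be relaxed. The $3\times3$ averaging matrix is a standard example of a prime nonnegative matrix; see Richman and Schneider (1974).

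## 4. The General Square Case

Remark 3.3 might suggest that admissibility could be characterized by C3 and a short list of exceptional configurations. We shall show that the exceptions are as complicated as general systems of polynomial equations. In this section, $\gamma>1$ is a fixed rational number and $k$ is allowed to vary.

### 4.1. A Universality Theorem

Consider the common zeros in $[0,1]^n$ of finitely many polynomials of degree at most two with rational coefficients. We first put this set in a convenient form. Let $\mathbf 1$ denote a vector of ones. The map $u\mapsto x=(u,\mathbf 1-u)/n$ identifies the cube with the probability vectors satisfying $x_j+x_{n+j}=1/n$ for all $j$. Using $\mathbf 1'x=1$, every equation can then be made homogeneous of degree two. So, after a rational affine change of coordinates and renaming the dimension, the solution set is
$$V=\{x\in\mathbb R^n: x\ge0,\ \mathbf 1'x=1,\ x'Q_lx=0\text{ for all } l\}, \tag{4.1}$$
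where the $Q_l$ are finitely many rational symmetric matrices.

**Definition 4.1.** *Let $\mathcal Y\subset\mathbb R_+^N$ be a finite set whose span has dimension $t$. A frame for $\mathcal Y$ is a set of $t$ vectors in $\mathbb R_+^N$ such that every member of $\mathcal Y$ is a nonnegative combination of them. Frames that differ only by positive scaling of their vectors are regarded as the same.*

A frame is necessarily a basis of the span of $\mathcal Y$. We pass from $V$ to an RR procedure in three steps, which are proved in the Appendix. The first step encodes the equations by frames.

**Lemma 4.1.** *Given (4.1), one can compute in polynomial time a finite set $\mathcal Y_1$ of nonzero, nonnegative rational vectors, whose span contains no coordinate vector and whose frames form a family $F(x)$, $x\in V$, with the following properties.*

*(a) The vectors of $F(x)$ are polynomials in $x$ with rational coefficients. Conversely, the coordinates of $x$ are ratios of fixed rational linear forms, evaluated at one specified vector of $F(x)$.*

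*(b) If every vector of $F(\tilde x)$ is a nonnegative combination of the vectors of $F(x)$, then $\tilde x=x$.*

The second step adds exactly one more frame, which will represent the given procedure itself.

**Lemma 4.2.** *Let $\mathcal Y_1\subset\mathbb R_+^N$ be a nonempty finite set of nonzero rational vectors whose span contains no coordinate vector. One can compute in polynomial time an integer $r>N$ and a finite set $\mathcal Z\subset\mathbb R_+^r$ of rational vectors with the following properties, where $\mathbb R^N$ is identified with the first $N$ coordinates of $\mathbb R^r$.*

*(a) No member of $\mathcal Z$ lies in $\mathbb R^N$, and $\mathcal Y_2=\mathcal Y_1\cup\mathcal Z$ spans $\mathbb R^r$.*

*(b) The frames for $\mathcal Y_2$ are the standard basis of $\mathbb R^r$ and the sets $F\cup\mathcal Z$, where $F$ is a frame for $\mathcal Y_1$.*

The third step turns frames into procedures.

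**Lemma 4.3.** *Let $\mathcal Y_2\subset\mathbb R_+^r$, $r\ge2$, be a finite set of nonzero rational vectors spanning $\mathbb R^r$, and let $k=|\mathcal Y_2|+2$. One can compute in polynomial time a nonsingular rational $k\times k$ procedure $P\in\mathcal C_{\gamma,k}$ with the following property. Up to row order, the members of $\mathcal C_{\gamma,k}$ that are sufficient for $P$ are exactly*
$$A=D^{-1}P,\qquad D=\begin{pmatrix}C&0\\0&I\end{pmatrix}, \tag{4.2}$$
*where $C$ is an $r\times r$ TPM whose columns form a frame for $\mathcal Y_2$.*

**Theorem 4.1.** *Fix a rational $\gamma>1$. Let $V$ be the set of common zeros in $[0,1]^n$ of finitely many polynomials of degree at most two with rational coefficients. One can compute in polynomial time an integer $k$ and a nonsingular rational $k\times k$ procedure $P\in\mathcal C_{\gamma,k}$, satisfying C3, for which there are procedures $A(x)\in\mathcal C_{\gamma,k}$, $x\in V$, with the following properties.*

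*(a) A member of $\mathcal C_{\gamma,k}$ is better than $P$ if and only if it is a row permutation of $A(x)$ for some $x\in V$, and this $x$ is unique.*

*(b) Every $A(x)$ is admissible within $\mathcal C_{\gamma,k}$.*

*(c) The map $x\mapsto A(x)$ is continuous, and the entries of $A(x)$ generate the same field over $\mathbb Q$ as the coordinates of $x$.*

*In particular, $P$ is admissible within $\mathcal C_{\gamma,k}$ if and only if $V$ is empty.*

*Proof.* Put $V$ in the form (4.1) and apply the three lemmas in order. Let $D(x)$ and $A(x)$ be the matrices in (4.2) for the frame $F(x)\cup\mathcal Z$, with each vector scaled to have sum 1. The only other frame is the standard basis, which gives $P$ itself.

Since $D(x)$ is not a permutation matrix, $A(x)\succ P$ by Lemma 2.2. As $D=PA^{-1}$, permuting the rows of $A$ only permutes the columns of $D$. So $A$ determines the frame, and the frame determines $x$ by Lemma 4.1(b). This proves (a). Part (c) follows from Lemma 4.1(a), because $A(x)=D(x)^{-1}P$ and $D(x)=PA(x)^{-1}$.

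For (b), any member of $\mathcal C_{\gamma,k}$ that is sufficient for $A(x)$ is better than $P$. By (a), we may take it to be some $A(\tilde x)$. If $A(x)=EA(\tilde x)$ for a TPM $E$, then $D(\tilde x)=D(x)E$. So each vector of $F(\tilde x)$ is a nonnegative combination of $F(x)\cup\mathcal Z$. It lies in $\mathbb R^N$, so no member of $\mathcal Z$ can appear in that combination. Lemma 4.1(b) now gives $\tilde x=x$.

Finally, by (a) and (c), the members of $\mathcal C_{\gamma,k}$ that are better than $P$ form a compact set, which does not contain $P$. So $P$ is locally admissible, and C3 holds by Theorem 3.1. □

### 4.2. Consequences

The class $\exists\mathbb R$ consists of all decision problems that reduce in polynomial time to deciding whether a system of polynomial equations and inequalities with integer coefficients has a real solution. It contains NP. We shall use the following result.

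**Theorem 4.2.** *(Abrahamsen et al., 2022) It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$.*

**Corollary 4.1.** *For each fixed rational $\gamma>1$, with $k$ part of the input, it is $\exists\mathbb R$-complete to decide whether a nonsingular rational $k\times k$ procedure in $\mathcal C_{\gamma,k}$ is inadmissible within $\mathcal C_{\gamma,k}$. This remains true for locally admissible procedures.*

*Proof.* Hardness follows from Theorems 4.1 and 4.2, after rescaling the interval. For membership, Lemma 2.2 shows that a nonsingular $P$ is inadmissible exactly when $P=CA$ for two $k\times k$ TPMs such that the rows of $A$ lie in $K$ and $\sum_{i,u}c_{iu}(1-c_{iu})>0$. These are polynomially many polynomial conditions. □

Thus, unless P = NP, no condition that can be checked in polynomial time can take the place of C2 for square procedures.

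**Corollary 4.2.** *For every rational $\gamma>1$ and every real algebraic number $\alpha$, there exist $k$ and a nonsingular rational $k\times k$ procedure $P\in\mathcal C_{\gamma,k}$ such that, up to row order, exactly one member of $\mathcal C_{\gamma,k}$ is better than $P$, and its entries generate the field $\mathbb Q(\alpha)$.*

*Proof.* After a rational affine transformation, we may assume that $\alpha$ is the only root in $[0,1]$ of its minimal polynomial $\sum_{j=0}^n\beta_ju^j$. Apply Theorem 4.1 to the equations $x_{j+1}=x_1x_j$, $1\le j<n$, and $\beta_0+\sum_{j=1}^n\beta_jx_j=0$. Their only solution in the cube is $(\alpha,\alpha^2,\ldots,\alpha^n)$. □

For irrational $\alpha$, this procedure is inadmissible, but no better square procedure at level $\gamma$ can be implemented by drawing from a finite deck of equally likely cards.

**Remark 4.1.** The difficulty is not confined to $m=k$. With $P$ as in Theorem 4.1 and any $k<m\le2^{k-1}$, one can add two-valued rows to obtain an $m\times k$ procedure of rank $k$ that is admissible within $\mathcal C_{\gamma,m}$ exactly when $V$ is empty. The details follow the proof of Lemma 4.3.

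**Remark 4.2.** A frame for $\mathcal Y_1$ is a nonnegative factorization of the matrix with columns $\mathcal Y_1$, with inner dimension equal to its rank. So Lemma 4.1 also shows that the problem which Vavasis (2009) proved to be NP-hard is $\exists\mathbb R$-complete.

## 5. Discussion

We examined admissibility of privacy preserving RR procedures when the number of responses is limited. The condition that every row attain the parity bound remains necessary, but the condition that every row be two-valued does not. For local admissibility, the two are replaced exactly by C3. For square procedures with $k$ responses, C3 also characterizes global admissibility if and only if $k\le3$. When $k$ is unrestricted, global admissibility can encode arbitrary quadratic systems on a cube.

These results give some practical guidance. A designer should always check C3, since any violation yields an explicit improvement with the same responses. If one more response can be allowed, any procedure that violates C1 or C2 can be improved. If not, restricting attention to two-valued matrices discards useful procedures, as Remark 3.2 shows, and Theorem 3.3 supplies a large family whose admissibility is easy to verify.

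Our hardness result concerns the worst case, and the matrices that we construct are large. We have not classified the admissible $4\times4$ procedures. We also do not know the smallest $k$ for which a rational square procedure can be inadmissible with only irrational improvements. We leave these questions for future research.

## 6. Appendix: Proofs

As with rows, we say that a vector *uses* those members of a frame that have positive coefficients in its representation. We shall repeatedly apply one fact: if a linear form is nonnegative on a frame and vanishes at a vector, then it vanishes at every member that the vector uses.

**Proof of Lemma 4.1.** Let $t=n^2+n+4$. Write vectors of $\mathbb R^t$ as $(W;\sigma;y;z)$, where $W$ is an $n\times n$ matrix, $\sigma$ is a scalar, $y=(y_0,\ldots,y_n)$ and $z=(z_1,z_2)$. We shall construct a polyhedral cone $\Omega\subset\mathbb R^t$ and a finite spanning set $\mathcal Y_0\subset\Omega$. We then find all frames for $\mathcal Y_0$ in $\Omega$, defined as in Definition 4.1 with $\Omega$ in place of the orthant.

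*Step 1. The vectors.* The simplex
$$\Sigma=\Big\{W: W_{ab}\ge-1\text{ for all }a,b,\ \ \sum_{a,b}W_{ab}\le n^2\Big\}$$
contains every matrix with entries in $[-1,1]$. Its vertices $\omega_0,\ldots,\omega_{n^2}$ have entries $-1$ or $2n^2-1$. Let $\mathcal Y_0$ consist of
$$f_i=(\omega_i;1;0;0),\quad 0\le i\le n^2,\qquad\quad b_j=(0;1;e_j;0),\quad 0\le j\le n,$$
and
$$u_1=(0;0;\mathbf 1;0),\quad u_2=(0;0;0;(1,1)),\quad u_3=(0;0;0;(0,1)),\quad u_4=(0;0;\mathbf 1;(1,0)).$$
The vectors $f_i$, $b_j$, $u_2$ and $u_3$ span $\mathbb R^t$.

For $x\in V$, let $G(x)$ consist of the $f_i$ and
$$\begin{aligned}
g_0&=(-\mathbf 1x';0;e_0;0), & g_j&=(e_jx';0;e_j;0),\quad 1\le j\le n,\\
h_1&=(xx';0;(0,x);(1,0)),\quad & h_2&=(-xx';0;(0,-x);(0,1)).
\end{aligned} \tag{6.1}$$
These are $t$ vectors in all. Each $b_j-g_j$ is a convex combination of the $f_i$, since its $W$ part lies in $\Sigma$. Also,
$$u_1=\sum_{j=0}^ng_j,\quad u_2=h_1+h_2,\quad u_3=h_2+\sum_{j=1}^nx_jg_j,\quad u_4=h_1+g_0+\sum_{j=1}^n(1-x_j)g_j.$$
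So every member of $\mathcal Y_0$ is a nonnegative combination of $G(x)$.

*Step 2. The cone.* We call the following linear forms *basic*:
$$\sigma,\qquad z_1,\qquad z_2,\qquad y_j+z_2\ \ (0\le j\le n),\qquad \tau=\sum_{j=0}^ny_j-z_1+z_2 .$$
For $0\le j\le n$, let $\rho_j=\sigma+z_1+z_2+\sum_{i\ne j}(y_i+z_2)$. Each line of the following table has a *guard*, which is a sum of basic forms, and some homogeneous linear conditions.

| | Guard | Conditions |
|---|---|---|
| (i) | $\tau+z_1+z_2$ | $W_{ab}+\sigma\ge0$ for all $a,b$, and $n^2\sigma-\sum_{a,b}W_{ab}\ge0$ |
| (ii) | $\rho_j$, for each $1\le j\le n$ | all rows of $W$ other than row $j$ are zero |
| (iii) | $\rho_0$ | the rows of $W$ are equal and nonpositive, and each adds to $-y_0$ |
| (iv) | $\sigma+\tau+z_1$ | $W=W'$, $y_0=0$, and $\mathrm{tr}(Q_lW)=0$ for all $l$ |

Write all conditions as inequalities $\ell\ge0$, using two for each equation. Let $R$ be $2n^2$ times the largest sum of absolute coefficients of any such $\ell$. Define $\Omega$ by requiring that every basic form be nonnegative and that
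$$\ell+R\rho\ge0$$
for every condition $\ell$ with guard $\rho$. Thus, a vector in $\Omega$ satisfies the conditions of each guard that vanishes at it.

Conversely, take a vector whose coordinates are at most $2n^2$ in absolute value and whose basic forms are nonnegative. It lies in $\Omega$ provided that, for each guard, either the guard is at least 1 or its conditions hold. At $b_j$, $u_1,\ldots,u_4$ and $h_1$, all guards are at least 1. At $f_i$, $g_j$ ($j\ge1$), $g_0$ and $h_2$, exactly one guard is less than 1. It is the guard in line (i), line (ii) for that $j$, line (iii) and line (iv), respectively, and its conditions hold. Hence $\mathcal Y_0\subset\Omega$, even when $V$ is empty, and $G(x)$ is a frame for $\mathcal Y_0$ in $\Omega$ for each $x\in V$.

*Step 3. There are no other frames.* Let $G$ be any frame for $\mathcal Y_0$ in $\Omega$. We first identify its $t$ members.

A member used by $f_i$ has $z=0$ and $y=0$, because the forms $z_1$, $z_2$ and $y_j+z_2$ vanish at $f_i$. It also annihilates the $n^2$ forms of line (i) that vanish at $f_i$. These are linearly independent forms in $(W,\sigma)$, so the member is a positive multiple of $f_i$. Thus, $G$ contains every $f_i$.

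All members used by $b_j$ have $z=0$ and $y_i=0$ for $i\ne j$, and one of them has $y_j>0$. After scaling, this gives a member $g_j^*$ with $y=e_j$ and $z=0$. Similarly, $u_4$ and $u_3$ give members $h_1^*$ and $h_2^*$ with $z=(1,0)$ and $z=(0,1)$, respectively. We have now found $t$ distinct members, so $G$ has no others.

Since $\sigma$, $z_1$ and $z_2$ vanish at $u_1$, it uses only the $g_j^*$. Comparing $y$ parts gives $u_1=\sum_{j=0}^ng_j^*$. Hence $\sigma$ vanishes at every $g_j^*$, and therefore $\rho_j(g_j^*)=0$. By line (iii), the $W$ part of $g_0^*$ is $-\mathbf 1x'$ for some probability vector $x$. By line (ii), the $W$ part of $g_j^*$, for $j\ge1$, is confined to row $j$. These matrices add to zero, so $g_j^*=g_j$, as defined in (6.1), for all $j$.

Since $\sigma$ and $\tau$ vanish at $u_2$, it uses no $f_i$ or $g_j$. Thus, $u_2=h_1^*+h_2^*$, and both $\sigma$ and $\tau$ vanish at $h_2^*$. Therefore $h_2^*$ satisfies the conditions of line (iv).

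Finally, $\sigma$ and $z_1$ vanish at $u_3$, so
$$u_3=h_2^*+\sum_{j=0}^n\xi_jg_j$$
for some $\xi_j\ge0$. Evaluating $y_0$ gives $\xi_0=0$. Evaluating $\tau$ then gives $\mathbf 1'\xi=1$, where $\xi=(\xi_1,\ldots,\xi_n)'$. The $W$ part of $h_2^*$ is $-\xi x'$, and it is symmetric by line (iv). Multiplying $\xi x'=x\xi'$ on the right by $\mathbf 1$ gives $\xi=x$. The remaining conditions of line (iv) now read $x'Q_lx=0$. Thus, $x\in V$, $h_2^*=h_2$ and $h_1^*=u_2-h_2=h_1$, so $G=G(x)$.

*Step 4. Passing to an orthant.* Let $\Lambda:\mathbb R^t\to\mathbb R^N$ list the values of all forms defining $\Omega$, with each form listed twice. The basic forms and those from line (i) show that $\Lambda$ is injective. Because of the repetition, its range contains no coordinate vector.

Put $\mathcal Y_1=\Lambda\mathcal Y_0$ and $F(x)=\Lambda G(x)$. Any frame for $\mathcal Y_1$ lies in the range of $\Lambda$, and $\Lambda v\ge0$ if and only if $v\in\Omega$. So the frames for $\mathcal Y_1$ are exactly the $F(x)$. The number of forms and the sizes of their coefficients are polynomial in the size of the input.

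Part (a) follows from (6.1), since $x_j=-W_{1j}/y_0$ at any positive multiple of $g_0$. For (b), the vector $g_0$ of $G(\tilde x)$ has $\sigma=0$, $z=0$ and $y=e_0$. The only nonnegative combination of $G(x)$ with these values is its own $g_0$. Hence $\tilde x=x$. □

**Proof of Lemma 4.2.** Let $L$ be the span of $\mathcal Y_1$, $t=\dim L\ge1$ and $d=N-t$. Choose a set $E\subset\{1,\ldots,N\}$ of size $d$ whose coordinate vectors, together with $L$, span $\mathbb R^N$. Take a prime $q$ with $N<q\le2N$, and note that $q\ge d+2$. To the $N$ old coordinates, add one new coordinate for each point of the affine plane $\mathbb F_q^2$. Thus,
$$r=N+q^2=t+(q^2+d).$$

*Step 1. The construction.* Regard $1,\ldots,N$ also as elements of $\mathbb F_q$. We define $q^2+d$ sets of coordinates, called *blocks*. Each of the $q^2$ nonvertical lines gives a block. It consists of the $q$ points of the line and, if the slope $u$ belongs to $\{1,\ldots,N\}$, the old coordinate $u$. The other blocks are the $d$ vertical lines $\{u\}\times\mathbb F_q$ with $u\in E$. Distinct lines with the same slope are disjoint, so
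$$\text{two blocks share at most one coordinate, and a block has at most one old coordinate.} \tag{6.2}$$

Next, we select one coordinate $\iota(B)$ from each block $B$. For the line with slope $u$ and intercept $v$, select the point $(u,u^2+v)$, except that when $u\in E$ and $v=0$, select the old coordinate $u$. For the vertical line at $u\in E$, select the point $(u,u^2)$. Then $\iota$ is a bijection from the blocks onto $\mathbb F_q^2\cup E$.

Let $\mathcal Z$ consist of the vectors
$$\zeta_B=e_{\iota(B)}+\theta\,\mathbf 1_B,$$
where $\mathbf 1_B$ is the indicator vector of $B$. The determinant of these vectors together with a basis of $L$ is a polynomial in $\theta$ of degree at most $r$. It is nonzero at $\theta=0$, by the choice of $E$. So it is nonzero for some $\theta\in\{1,\ldots,r+1\}$, and we fix such a value. Then $\zeta_B$ has support $B$, and (a) holds. All of this takes polynomial time. The sets listed in (b) are clearly frames.

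*Step 2. Counting the members of a frame.* Let $G$ be a frame for $\mathcal Y_2$ other than the standard basis. Let $U$ be the set of coordinates whose coordinate vectors belong to $G$, so that $U$ omits at least one coordinate. Put $U_0=U\cap\mathbb F_q^2$. Call a block *covered* if it is contained in $U$, and let $c$ be the number of covered blocks.

If $B$ is not covered, then $\zeta_B$ uses a member $g_B$ of $G$ that has at least two nonzero coordinates, all in $B$. By (6.2), the $g_B$ are distinct and none lies in $\mathbb R^N$. Also, the members of $G$ that lie in $\mathbb R^N$ generate $\mathcal Y_1$, so there are at least $t$ of them. Consequently,
$$r\ge t+|U_0|+(q^2+d-c),\qquad\text{that is,}\qquad c\ge|U_0|. \tag{6.3}$$

We claim that $U_0$ is empty. First, suppose $U_0=\mathbb F_q^2$. Then some old coordinate is not in $U$. It belongs to $q$ blocks, so $c\le q^2+d-q<q^2$, contradicting (6.3).

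Next, suppose $U_0$ is nonempty and omits a point $w$ of the plane. Each point of $U_0$ lies on $q+1$ lines, one of which passes through $w$. So it belongs to at most $q$ covered blocks. Each covered block contains $q$ points of $U_0$, and counting incidences gives $c\le|U_0|$. By (6.3), equality holds, and every point of $U_0$ belongs to exactly $q$ covered blocks. In particular, the block of some nonvertical line is covered.

There are $q-d\ge2$ vertical lines that are not blocks, and one of them avoids $w$. It meets the covered nonvertical line at a point of $U_0$. Two distinct lines through this point fail to give covered blocks, namely the vertical line and the line through $w$. So the point belongs to at most $q-1$ covered blocks, which is a contradiction. This proves the claim.

*Step 3. Identifying the frame.* As $U_0$ is empty, $c=0$. Hence $G$ consists of the $q^2+d$ vectors $g_B$ and exactly $t$ vectors in $\mathbb R^N$. The latter form a frame $F$ for $\mathcal Y_1$. They lie in $L$, so each has at least two nonzero old coordinates. By (6.2), the only member of $G$ with support inside a block $B$ is now $g_B$. Therefore $g_B$ is a multiple of $\zeta_B$, and $G=F\cup\mathcal Z$. □

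**Proof of Lemma 4.3.** Let $\nu=|\mathcal Y_2|=k-2$. Let $M$ be the $r\times\nu$ matrix whose columns are the members of $\mathcal Y_2$, each scaled to have sum 1. Choose a set $B$ of $r$ indices of linearly independent columns.

Put $a=\gamma-1$. For $v\in\mathbb R^\nu$, with $s=\sum_jv_j$, define the linear map
$$J(v)=(s+av_1,\ \ldots,\ s+av_\nu,\ \gamma s,\ s)\in\mathbb R^k.$$
If $v\ge0$, all entries of $J(v)$ lie between $s$ and $\gamma s$. If $J(v)\in K$, then $\gamma s\le\gamma(s+av_j)$ for all $j$. Thus,
$$J(v)\in K\quad\text{if and only if}\quad v\ge0. \tag{6.4}$$
Moreover, $(k-1,k)$ is a tight pair of every nonzero $J(v)\in K$.

Consider the following $k$ vectors:

- the images under $J$ of the $r$ rows of $M$;
- $(\nu-1)\psi_S$, for $S=B$ and for $S=\{j\}$ with $j\le\nu$ and $j\notin B$;
- $\nu\psi_{\{k\}}$.

The sets $S$ appearing here partition the categories other than $k-1$. Since the rows of $M$ add to $\mathbf 1$, the $k$ vectors add to $\kappa\mathbf 1$, where
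$$\kappa=\gamma\nu+(\nu-1)(\nu-r+1)+\nu.$$
Let $P$ have these vectors, divided by $\kappa$, as its rows. Then $P$ is a rational TPM with rows in $K$.

To see that $P$ is nonsingular, suppose $J(v)+\sum_Sw_S\psi_S=0$, with $v$ in the row space of $M$. Coordinate $k-1$ gives
$$\gamma s+\sum_Sw_S=0. \tag{6.5}$$
Subtracting this from the other coordinates gives $w_{\{k\}}=s$, and $v_j+w_S=s$ for $j\le\nu$, $j\in S$. In particular, $v$ equals a constant $\beta$ on $B$. The row space of $M$ contains $\mathbf 1$, and its vectors are determined by their entries on $B$, so $v=\beta\mathbf 1$. Then $s$ and all $w_S$ are positive multiples of $\beta$, and (6.5) forces $\beta=0$. As the rows of $M$ are linearly independent, so are those of $P$. Hence $P\in\mathcal C_{\gamma,k}$.

Now suppose $P=DA$, where $D$ is a TPM and $A\in\mathcal C_{\gamma,k}$. Both matrices must be $k\times k$ and nonsingular. By Lemma 2.1, each of the last $k-r$ rows of $P$ uses just one row of $A$, which is proportional to it. These $k-r$ rows of $A$ do not have $(k-1,k)$ as a tight pair, so the first $r$ rows of $P$ do not use them. As the columns of $D$ add to 1, we can reorder the rows of $A$ so that $D$ has the block form in (4.2), with $C$ a nonsingular TPM.

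For any $D$ of this form, the columns of $D^{-1}P$ add to 1 and its last $k-r$ rows are those of $P$. Its first $r$ rows are the images under $J/\kappa$ of the rows of $C^{-1}M$. By (6.4), $D^{-1}P\in\mathcal C_{\gamma,k}$ if and only if $C^{-1}M\ge0$. This holds exactly when the columns of $C$ form a frame for $\mathcal Y_2$. □

**Details for Remark 4.1.** There are $2^{k-1}-1$ nonempty sets of categories that omit $k-1$, and the preceding construction uses $k-r$ of them. Append rows $\delta\psi_S$ for $m-k$ of the others. As $P$ is nonsingular, for small rational $\delta>0$ we can restore the column sums by multiplying the original rows by positive rational numbers. This rescales the rows of $M$, which only rescales the coordinates of each frame.

Let $A\in\mathcal C_{\gamma,m}$ be sufficient for the new procedure. As before, $A$ must have $m-r$ rows proportional to the last $m-r$ rows of that procedure, and the first $r$ rows cannot use them. The first $r$ rows are linearly independent, so $A$ has exactly $r$ further rows. The last paragraph of the preceding proof now applies. By Lemma 2.2, a better procedure exists exactly when there is a frame other than the standard basis, that is, when $V$ is nonempty. □
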